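\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumptions}{Assumption}
\newcommand{\fin}{\,\rule{1ex}{1.6ex}\,}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{A short proof of the local linear convergence of stabilized Anderson Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Brezinski, Cipolla, Redivo-Zaglia and Saad on the local linear convergence of stabilized Anderson Acceleration. The earlier proofs estimate a quasi-Newton matrix, either through a sequence of rank-one updates or through the inverse of a triangular factor. Here, the triangle inequality turns the stabilization test into a one-line scalar recursion, and no such matrix has to be estimated. The theorem is obtained under its original assumptions and with a smaller constant. The argument also applies to arbitrary norms, to matrix mixing parameters, and to a regularized version of the method.
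\end{abstract}

\section{Introduction}
\label{sec:intro}

Many computations in science and engineering reduce to a fixed point problem $\bs=G(\bs)$, that is, to a system of nonlinear equations $F(\bs)=G(\bs)-\bs=\mathbf 0$. {\it Anderson Acceleration} (AA) \cite{ander}, known in quantum chemistry as DIIS \cite{pulay}, solves such a system by combining a few past iterates, with coefficients that minimize the corresponding combination of residuals. Its links with multisecant methods and with GMRES are described in \cite{fang,walker}.

The difficulty in the local analysis of AA is that these coefficients multiply the linearization errors, and that they may be large when the residual differences are almost linearly dependent. For a general depth, Toth and Kelley \cite{toth} assume that the coefficients stay bounded. Another possibility is to impose a test of linear independence. This idea goes back to Gay and Schnabel \cite{gay}, and it was brought to DIIS by Rohwedder and Schneider \cite{rohw}; see also Chupin, Dupuy, Legendre and S\'er\'e \cite{chupin}, and Pollock and Rebholz \cite{pr1,pr2}.

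Brezinski, Cipolla, Redivo-Zaglia and Saad \cite{bcrs} built such a test into a method called {\it stabilized} AA. Their main result \cite[Theorem 1]{bcrs} states that this method converges locally with any prescribed linear factor $q\in(0,1)$, provided that the mixing parameter gives a good enough approximation of the inverse Jacobian. No contractivity assumption is made on $G$. Our goal is to prove this theorem by simpler means. The key observation is that, because of the test, each term of the Anderson correction is at most a fixed multiple of the current residual norm plus the lengths of the terms that follow it.

\vskip 2mm

The material is arranged as follows.
\begin{itemize}
\item[--] In Section \ref{sec:stab}, we recall the method and record the two properties of it that are needed.
\item[--] In Section \ref{sec:conv}, we discuss the earlier proofs and give the new one, which is complete at the end of that Section.
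\item[--] In Section \ref{sec:other}, we apply the same argument to some related methods.
\end{itemize}

We keep most of the notation of \cite{bcrs}. Thus $\bff_j=F(\bs_j)$, $\Delta\bs_k=\bs_{k+1}-\bs_k$ and $\Delta\bff_k=\bff_{k+1}-\bff_k$. Unless another choice is specified, $\|\cdot\|$ is the Euclidean norm or the matrix norm that it induces. An empty sum is zero, and the span of the empty set is $\{\mathbf 0\}$.

\section{Stabilized AA}
\label{sec:stab}

Given indices $k_1,\ldots,k_r<j$ and coefficients $\theta_1,\ldots,\theta_r$, all depending on $j$, we write
\begin{equation}\label{eq:bars}
\overline{\bs}_j=\bs_j-\sum_{d=1}^r\theta_d\,\Delta\bs_{k_d},
\qquad
\overline{\bff}_j=\bff_j-\sum_{d=1}^r\theta_d\,\Delta\bff_{k_d}.
\end{equation}
Stabilized AA chooses them as in Algorithm \ref{alg:saa}.

\vskip 2mm

\begin{algorithm}[H]
\caption{Stabilized AA \cite[Algorithm 6]{bcrs}.}\label{alg:saa}
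\DontPrintSemicolon
\KwIn{A depth $m\geq1$, a threshold $\tau>1$, $\beta\in\mathbb R$, and $\bs_0\in\mathbb R^n$.}
\For{$j=0,1,\ldots$}{
Compute $\bff_j=F(\bs_j)$ and set $\mathcal I_j=\emptyset$\;
\For{$k=j-\min(m,j),\ldots,j-1$}{
Let $\widehat{\bff}_k$ be the component of $\Delta\bff_k$ orthogonal to $\spn\{\Delta\bff_i : i\in\mathcal I_j\}$\;
Add $k$ to $\mathcal I_j$ if $0<\|\Delta\bff_k\|\leq\tau\|\widehat{\bff}_k\|$\;
}
With $\mathcal I_j=\{k_1<\cdots<k_r\}$, choose $\theta_1,\ldots,\theta_r$ to minimize $\|\overline{\bff}_j\|$\;
Set $\bs_{j+1}=\overline{\bs}_j+\beta\overline{\bff}_j$\;
}
\end{algorithm}

\vskip 2mm

In \cite{bcrs}, the first step is $\bs_1=\bs_0+\beta\bff_0$, which is our case $j=r=0$. The later steps are written there as $\bs_{j+1}=\bs_j-H_j^{(\beta)}\bff_j$ with
\[
H_j^{(\beta)}=-\beta I+(\Delta S+\beta\Delta F)(\Delta F^T\Delta F)^{-1}\Delta F^T,
\]
where $\Delta S$ and $\Delta F$ have the columns $\Delta\bs_{k_d}$ and $\Delta\bff_{k_d}$. This is the same update, because $(\Delta F^T\Delta F)^{-1}\Delta F^T\bff_j$ is the least-squares solution $\boldsymbol\theta$. We discard a null difference $\Delta\bff_k$, for which the formulas of \cite{bcrs} are undefined. In the setting of Theorem \ref{th:main}, such a difference occurs only after the exact solution has been reached.

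Two properties can be read off the algorithm. First, $\|\widehat{\bff}_k\|$ is the distance from $\Delta\bff_k$ to the span of the differences already accepted. Hence the $r\leq m$ vectors $\ba_d=\Delta\bff_{k_d}$ satisfy
\begin{equation}\label{eq:test}
\|\ba_d\|\leq\tau\,\dist\big(\ba_d,\spn\{\ba_1,\ldots,\ba_{d-1}\}\big),\qquad d=1,\ldots,r.
\end{equation}
Second, least squares splits $\bff_j$ into the orthogonal vectors $\overline{\bff}_j$ and $\sum_d\theta_d\ba_d$. Hence
\begin{equation}\label{eq:ls}
\|\overline{\bff}_j\|\leq\|\bff_j\|
\qquad\hbox{and}\qquad
\|\theta_1\ba_1+\cdots+\theta_r\ba_r\|\leq\|\bff_j\|.
\end{equation}

\section{Local convergence}
\label{sec:conv}

The original proof \cite[Lemmas 2--6]{bcrs} follows the line of \cite{gay,rohw}. It factors $H_j^{(\beta)}$ into rank-one Broyden updates, rewrites them with orthogonalized secant pairs, bounds the errors of these pairs by induction, and adds them up to estimate $H_j^{(\beta)}-J^{-1}$, where $J$ is the Jacobian at the solution. The shortest route that we know in the literature is that of Citro and Palitta \cite[Lemmas 3.5--3.7 and Theorem 3.8]{citro}, who adapt the theorem to a matrix mixing parameter. They factor $\Delta F=QR$, estimate the columns of $\Delta S\,R^{-1}-J^{-1}Q$, bound the condition number of the column-scaled $R$ through a Neumann series, and assemble these bounds in the Frobenius norm. Before them, Pollock and Rebholz \cite[Lemmas 5.3 and 5.4]{pr1} had used entrywise estimates of $R^{-1}$ to bound each product $\|\theta_d\Delta\bs_{k_d}\|$ by a multiple of the current residual norm.

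We take from \cite{pr1} the idea of bounding products rather than coefficients, and identity \eqref{eq:error} below is a vector form of the splittings in \cite[Lemma 6]{bcrs} and \cite[Lemma 3.7]{citro}. The simplification lies in three points: a) the Broyden recursions and the estimates of $R^{-1}$ are replaced by the scalar recursion of Lemma \ref{lem:length}, which can be regarded as a coordinate-free form of the classical bounds for back substitution \cite[Chap.~8]{higham}; b) only the error vector is estimated, never the matrix $H_j^{(\beta)}$; c) the pair $(\bs_j,\bs^*)$ is treated as one more secant pair, so that a single inequality controls all the nonlinear terms. None of the results just quoted is used in the proof.

The hypotheses on $F$ are those of \cite{bcrs}.

\begin{assumptions}\label{ass}
The map $F$ is differentiable on an open convex set $E\subseteq\mathbb R^n$, it vanishes at a point $\bs^*\in E$, the matrix $J=F'(\bs^*)$ is nonsingular, and $\|F'(\bs)-J\|\leq L\|\bs-\bs^*\|$ for every $\bs\in E$.
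\end{assumptions}

Let $U_\varepsilon$ be the closed ball of center $\bs^*$ and radius $\varepsilon$. If $U_\varepsilon\subseteq E$, the mean value inequality applied to $F-J$ gives
\begin{equation}\label{eq:mvt}
\|F(\bu)-F(\bv)-J(\bu-\bv)\|\leq L\varepsilon\|\bu-\bv\|,\qquad \bu,\bv\in U_\varepsilon.
\end{equation}
As in \cite{bcrs}, we fix any $\kappa,\rho>0$ such that $U_\kappa\subseteq E$ and
\begin{equation}\label{eq:bilip}
\rho^{-1}\|\bu-\bv\|\leq\|F(\bu)-F(\bv)\|\leq\rho\|\bu-\bv\|,\qquad \bu,\bv\in U_\kappa.
\end{equation}
Such numbers exist by \eqref{eq:mvt}: take $\kappa$ so small that $U_\kappa\subseteq E$ and $2L\kappa\|J^{-1}\|\leq1$, and $\rho=\max\{2\|J^{-1}\|,\|J\|+L\kappa\}$. With $C=\|J^{-1}\|L\rho$ and $\varepsilon\leq\kappa$, the last two displays yield
\begin{equation}\label{eq:secant}
\|\bu-\bv-J^{-1}(F(\bu)-F(\bv))\|\leq C\varepsilon\|F(\bu)-F(\bv)\|,\qquad \bu,\bv\in U_\varepsilon.
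\end{equation}

\begin{lemma}\label{lem:length}
Let $\ba_1,\ldots,\ba_r$ be vectors of a normed space that satisfy \eqref{eq:test}. If $\|\theta_1\ba_1+\cdots+\theta_r\ba_r\|\leq c$, then
\[
c+\sum_{d=1}^r\|\theta_d\ba_d\|\leq(1+\tau)^r\,c .
\]
\end{lemma}

\noindent{\bf Proof:}
Set $\ell_d=c+\sum_{i>d}\|\theta_i\ba_i\|$ for $d=0,\ldots,r$. For $d\geq1$, condition \eqref{eq:test} multiplied by $|\theta_d|$, followed by the triangle inequality, gives
\[
\ell_{d-1}-\ell_d=\|\theta_d\ba_d\|\leq\tau\|\theta_1\ba_1+\cdots+\theta_d\ba_d\|\leq\tau\ell_d .
\]
Thus $\ell_{d-1}\leq(1+\tau)\ell_d$, and so $\ell_0\leq(1+\tau)^r\ell_r=(1+\tau)^rc$. \fin

\begin{theorem}\label{th:main}
Let Assumption \ref{ass} hold, and set $\alpha=C(1+\tau)^m$. Given $q\in(0,1)$, take any $\delta>0$ and $\varepsilon\in(0,\kappa]$ such that
\begin{equation}\label{eq:choice}
\rho(\delta+\alpha\varepsilon)\leq q .
\end{equation}
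If $\|\beta I+J^{-1}\|\leq\delta$ and $\|\bs_0-\bs^*\|\leq\varepsilon$, then the iterates of Algorithm \ref{alg:saa} satisfy, for all $j\geq0$,
\[
\bs_{j+1}\in E\qquad\hbox{and}\qquad\|\bs_{j+1}-\bs^*\|\leq q\|\bs_j-\bs^*\| .
\]
\end{theorem}

\noindent{\bf Proof:}
By induction on $j\geq0$, suppose that $\bs_0,\ldots,\bs_j\in U_\varepsilon$. Adding and subtracting $J^{-1}\overline{\bff}_j$ in the update, we obtain
\begin{equation}\label{eq:error}
\bs_{j+1}-\bs^*=(\beta I+J^{-1})\overline{\bff}_j+(\bs_j-\bs^*-J^{-1}\bff_j)-\sum_{d=1}^r\theta_d(\Delta\bs_{k_d}-J^{-1}\Delta\bff_{k_d}).
\end{equation}
Apply \eqref{eq:secant} to the pairs $(\bs_j,\bs^*)$ and $(\bs_{k_d+1},\bs_{k_d})$, then \eqref{eq:ls} and Lemma \ref{lem:length} with $c=\|\bff_j\|$ and $r\leq m$. This gives
\[
\|\bs_{j+1}-\bs^*\|\leq\delta\|\overline{\bff}_j\|+C\varepsilon\Big(\|\bff_j\|+\sum_{d=1}^r\|\theta_d\Delta\bff_{k_d}\|\Big)\leq(\delta+\alpha\varepsilon)\|\bff_j\| .
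\]
Since $\|\bff_j\|\leq\rho\|\bs_j-\bs^*\|$ by \eqref{eq:bilip}, the right-hand side is at most $q\|\bs_j-\bs^*\|$. In particular $\bs_{j+1}\in U_\varepsilon\subseteq E$, which completes the induction. \fin

\vskip 2mm

For every $q$, condition \eqref{eq:choice} is met by any $\delta<q/\rho$ and all small enough $\varepsilon$. Therefore Theorem \ref{th:main} contains \cite[Theorem 1]{bcrs}. It also contains the quantitative form of that result. Indeed, the proof in \cite{bcrs} requires $\varepsilon\leq\kappa$ and
\[
\|J^{-1}\|L\varepsilon+\rho\big(\delta+Cm(2\tau)^m\varepsilon\big)<q ,
\]
and this implies \eqref{eq:choice} because $1+\tau<2\tau$.

\section{Connections with other Anderson-type methods}
\label{sec:other}

The proof of Theorem \ref{th:main} depends on the choice of the indices and of the coefficients only through two inequalities, which leads to the following statement.

\begin{corollary}\label{cor}
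Let Assumption \ref{ass} hold for an arbitrary norm on $\mathbb R^n$, let $B\in\mathbb R^{n\times n}$, and let $K\geq1$. Consider the iteration $\bs_{j+1}=\overline{\bs}_j-B\overline{\bff}_j$, where the indices $0\leq k_d<j$ and the coefficients in \eqref{eq:bars} are chosen in any way such that
\[
\|\overline{\bff}_j\|\leq\|\bff_j\|
\qquad\hbox{and}\qquad
\|\bff_j\|+\sum_{d=1}^r\|\theta_d\Delta\bff_{k_d}\|\leq K\|\bff_j\| .
\]
Then Theorem \ref{th:main} holds for this iteration, with $\alpha=CK$ and with $\|B-J^{-1}\|\leq\delta$ in place of $\|\beta I+J^{-1}\|\leq\delta$.
\end{corollary}

\noindent{\bf Proof:}
Inequalities \eqref{eq:mvt}--\eqref{eq:secant} are valid in any norm. In the proof of Theorem \ref{th:main}, replace $\beta I$ by $-B$, and use the two hypotheses instead of \eqref{eq:ls} and Lemma \ref{lem:length}. \fin

\vskip 2mm

We mention three instances.

\begin{enumerate}
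\item {\it Matrix mixing parameters.} The robust BoostConv method \cite[Algorithm 3.1 and Eq.~(3.5)]{citro} is an iteration of this form, with least-squares coefficients and at most $m$ stored differences. Writing its threshold as $1/\tau$, each difference satisfies \eqref{eq:test} when it is accepted, and the removal of an older one cannot decrease the distance in \eqref{eq:test}. Hence $K=(1+\tau)^m$ is admissible.

\item {\it Other norms and inexact minimization.} Suppose that, in some norm, at most $m$ differences are used, that they satisfy \eqref{eq:test}, and that $\|\overline{\bff}_j\|\leq\|\bff_j\|$. Then $\|\sum_d\theta_d\ba_d\|=\|\bff_j-\overline{\bff}_j\|\leq2\|\bff_j\|$, and Lemma \ref{lem:length} allows $K=2(1+\tau)^m$.

\item {\it Regularization.} It is suggested in \cite[Sect.~5.2]{bcrs} that regularization can play the role of the test. In the Euclidean norm, drop the test and let $\boldsymbol\theta$ minimize $\|\overline{\bff}_j\|^2+\lambda_j\|\boldsymbol\theta\|^2$, where $\lambda_j>0$ and $\lambda_j\geq\nu\sum_d\|\Delta\bff_{k_d}\|^2$ for a fixed $\nu>0$. A scaling of this kind is used by Fu, Zhang and Boyd \cite{fu} to bound their quasi-Newton matrices. Comparison with $\boldsymbol\theta=\mathbf 0$ gives $\|\overline{\bff}_j\|^2+\lambda_j\|\boldsymbol\theta\|^2\leq\|\bff_j\|^2$. By the Cauchy--Schwarz inequality, $\sum_d\|\theta_d\Delta\bff_{k_d}\|\leq\nu^{-1/2}\|\bff_j\|$, so that $K=1+\nu^{-1/2}$ is admissible for every depth.
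\end{enumerate}

\section{Conclusions}

The local convergence theorem for stabilized AA follows from one linearization inequality and one scalar recursion. The only role of the stabilization test is to keep the total length of the terms of the correction within a fixed multiple of the current residual norm. This consequence of the test requires nothing more than the triangle inequality, which is why the proof carries over to other norms and to related methods.

\end{document}
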